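# Uniform stability of Christoffel least squares for log-concave weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christoffel least squares fits a polynomial to samples drawn from a pluripotential equilibrium measure, weighting them by the Christoffel function. Its sample complexity is governed by the smallest eigenvalue of a Gramian matrix. For total-degree spaces and every log-concave weight on $\mathbb R^d$, we prove that sampling from the weighted equilibrium measure keeps this eigenvalue above a positive constant depending only on $d$. Hence $C_dN\log N$ samples give stability on a space of dimension $N$, uniformly in the degree and the weight. With capped weights, the mean-square error on the stability event is within a constant of the best approximation error. The unweighted equilibrium measure has the same properties for Jacobi-type weights on convex bodies, with constants that also depend on the weight.

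## 1. Introduction and main results

We study the approximation of a function $f\in L^2_w(\mathbb R^d)$ from point values, using the space $P_k$ of polynomials of total degree at most $k$. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $P_k$, and put $K_k=\sum_n\phi_n^2$. For samples drawn from $w$ itself, the stability criterion of [7] asks for more than $\|K_k\|_\infty$ points. This number is $N^2$ for the uniform weight on an interval, and it is infinite for the Gaussian.

Narayan, Jakeman and Zhou [19] proposed Christoffel Least Squares (CLS). It draws $S$ samples from an equilibrium measure $\mu$ and weights them by $N/K_k$. They proved stability when $S/\log S\gtrsim N/\lambda_{\min}(\mathbf R_k)$, where
$$(\mathbf R_k)_{mn}=\int\phi_m\phi_n\,\frac N{K_k}\,d\mu. \tag{1.1}$$
They computed this eigenvalue numerically for classical univariate weights, but gave no bound for it.

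The motivation for CLS is that $K_kw/N$, suitably rescaled, converges weakly to the equilibrium measure [2]. Weak convergence does not control $\lambda_{\min}(\mathbf R_k)$, because a polynomial can concentrate on a region that shrinks with $k$. The edge of the support is the most delicate region. For the Gaussian, the sampling density vanishes there, while weighted polynomials extend beyond it.

The following statement summarizes Theorem 3.1 and Proposition 3.2.

**Theorem.** *For each $d$ there is $c_d>0$ with the following property. Let $w=\exp(-2Q)$ be a log-concave probability density on $\mathbb R^d$, let $k\ge1$, and let $\mu$ be the equilibrium measure of the field $Q/k$. Then*
$$\lambda_{\min}(\mathbf R_k)\ge c_d .$$
*CLS is stable on an event $\Omega$ of probability at least $1-\varepsilon$ whenever $S\ge 8c_d^{-1}N\log(N/\varepsilon)$. The same holds for the capped weights of Section 3, and with those weights the estimator $\hat f$ satisfies*
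$$\mathbb E\big[1_\Omega\|f-\hat f\|_w^2\big]\le(1+2/c_d)\min_{p\in P_k}\|f-p\|_w^2\qquad\text{for all } f\in L^2_w.$$

No smoothness, symmetry or product structure is assumed. When $Q$ is convex and homogeneous on a convex cone, this is the unbounded-domain algorithm of [19]. When $w$ is uniform on a convex body, it is their bounded-domain algorithm.

Sampling from the density $K_kw/N$ achieves the rate $N\log N$ for every weight, with absolute constants [8, 12]. That density must be built from an orthonormal basis, which is the main obstacle on general domains [9]. Guarantees for the equilibrium measure have been much more limited. They are available for univariate Jacobi weights [4, 8] and for product doubling weights on cubes [11]. Sharp bounds on $K_k$ are known for regular univariate exponential weights [16]. Huang [13] obtains pointwise asymptotics in the interior of symmetric convex bodies. To our knowledge, a degree-independent bound on $\lambda_{\min}(\mathbf R_k)$ was not known for general convex bodies, or for the multivariate Gaussian.

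The proof has two parts. We first bound $K_kw$ by $N$ times the equilibrium density, outside a layer near the edge of the support. We then show that every weighted polynomial keeps a fixed fraction of its norm on the set where this bound holds. The second part is a multivariate restricted-range inequality of Mhaskar–Saff type [18], uniform over all convex fields. For radial Freud weights, restricted-range inequalities follow from univariate ones [17]. In general the extremal chords have no common center and may overlap heavily. We control this overlap by choosing chords at random among the nearly extremal ones.

## 2. Setup

Throughout, $Q:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, $w=\exp(-2Q)$, and $0<\int w<\infty$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1. Orthogonal polynomials

We write $\|f\|_w^2=\int f^2w\,dx$, and let $\Pi$ be the orthogonal projector onto $P_k$. We use the facts
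$$N=\binom{k+d}d\ge \frac{k^d}{d!},\qquad K_k(x)=\max_{0\ne p\in P_k}\frac{p(x)^2}{\|p\|_w^2}.$$

### 2.2. Discrete least-squares approximation

Given a probability measure $\mu$ and a function $\omega\ge0$, draw $x_1,\dots,x_S$ independently from $\mu$ and set
$$\langle f,g\rangle_S=\frac1S\sum_{s=1}^S\omega(x_s)f(x_s)g(x_s),\qquad \hat f=\operatorname*{argmin}_{p\in P_k}\|f-p\|_S .$$
The matrix of the normal equations is $\mathbf G=(\langle\phi_m,\phi_n\rangle_S)$.

### 2.3. Equilibrium measures

For $m>0$, consider the plurisubharmonic (psh) functions $U$ on $\mathbb C^d$ with $U\le m\log^+|z|+O(1)$ and $U\le Q$ on $\mathbb R^d$. We call them *competitors*. Let $V_m$ be the upper regularization of their supremum. The equilibrium measure of $Q/m$ is
$$\mu_m=(2\pi m)^{-d}(dd^cV_m)^d,\qquad d^c=i(\bar\partial-\partial).$$
We use the following standard facts.

- **(P1)** $V_m=m\log^+|z|+O(1)$, and $\mu_m$ is a probability measure carried by $\{x\in\mathbb R^d:V_m(x)\ge Q(x)\}$. Moreover, $V_m$ is the largest psh function with this growth bound that is at most $Q$ on $\mathbb R^d$ outside a pluripolar set [3].
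- **(P2)** The operator $(dd^c)^d$ is weakly continuous along monotone sequences of locally bounded psh functions that converge almost everywhere to such a function [1].
- **(P3)** If $U\le U'$ are locally bounded and psh, then $(dd^cU)^d\le(dd^cU')^d$ on $\{U=U'\}$ [10, Chapter 3].
- **(P4)** If $U(z,\tau)$ is psh on $\mathbb C^d\times\{\operatorname{Im}\tau>\delta\}$, bounded below and independent of $\operatorname{Re}\tau$, then $\inf_\tau U$ is psh [14].

## 3. Christoffel Least Squares

CLS uses the weights $\omega=N/K_k$. We also consider a capped version. Let $\alpha\wedge\beta$ be the largest measure dominated by both $\alpha$ and $\beta$. The *capped weights* are the density of $w\,dx\wedge(N/K_k)\mu$ with respect to $\mu$. If $d\mu=v\,dx$, they equal $\min\{N/K_k,\,w/v\}$.

**Theorem 3.1.** *There is $c_d>0$ such that, for every log-concave $w$, every $k\ge1$ and every $p\in P_k$,*
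$$\int p^2\,d\Big(w\,dx\wedge\frac N{K_k}\mu_k\Big)\ge c_d\|p\|_w^2. \tag{3.1}$$

In particular, $\lambda_{\min}(\mathbf R_k)\ge c_d$ for $\mu=\mu_k$. The Gramian of the capped weights has its spectrum in $[c_d,1]$. Also, every $p^2w$ has at least the fraction $c_d$ of its mass on $\operatorname{supp}\mu_k$.

The theorem is proved in Section 5. The passage from it to samples is standard [7, 8].

**Proposition 3.2.** *Suppose that $\omega\le N/K_k$ and $\int p^2\omega\,d\mu\ge\lambda\|p\|_w^2$ on $P_k$, with $\lambda>0$. If $S\ge8\lambda^{-1}N\log(N/\varepsilon)$, then the event $\Omega=\{\lambda_{\min}(\mathbf G)\ge\lambda/2\}$ has probability at least $1-\varepsilon$, and*
$$\mathbb E\big[1_\Omega\|f-\hat f\|_w^2\big]\le\|f-\Pi f\|_w^2+\frac2\lambda\int(f-\Pi f)^2\omega\,d\mu .$$
*For capped weights, the last integral is at most $\|f-\Pi f\|_w^2$.*

*Proof.* The matrix $\mathbf G$ is a sum of independent positive semidefinite matrices of norm at most $N/S$, and $\mathbb E\mathbf G\succeq\lambda\mathbf I$. The matrix Chernoff inequality [21, Theorem 1.1] gives $\Pr(\Omega^c)\le N\exp(-\lambda S/8N)$.

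The polynomial $\hat f-\Pi f$ is the discrete projection of $f-\Pi f$. Hence $\|\hat f-\Pi f\|_w^2\le(2/\lambda)\|f-\Pi f\|_S^2$ on $\Omega$. Apply Pythagoras' theorem and take expectations. ∎

### 3.1. Bounded domains

On a convex body $D$, the algorithm of [19] samples from the unweighted equilibrium measure $\mu_D=(2\pi)^{-d}(dd^cV_D)^d$. Here $V_D$ is the function $V_1$ for the field that is $0$ on $D$ and $+\infty$ elsewhere. It is continuous and vanishes on $D$.

**Corollary 3.3.** *Let $w=1_D\,h\prod_jg_j^{a_j}$, where $1\le h\le M$, the $a_j$ are positive, and the $g_j$ are finitely many nonzero polynomials that are nonnegative on $D$. Assume that the product, which may be empty, is log-concave on $D$. Put $n=\frac12\sum a_j\deg g_j$. Then (3.1) holds with $\mu_D$ in place of $\mu_k$ and with constant $c_dM^{-1}(1+n/k)^{-d}$.*

*Proof.* Multiplying the weight by $h$ decreases $K_k$ and increases $\|p\|_w^2$ by at most the factor $M$. So we may take $h=1$.

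The psh function $U=V_k+\frac12\sum a_j\log|g_j|$ is at most $(k+n)V_D$, as one sees by applying the definition of $V_D$ to each competitor. By (P1), equality holds on a set that carries $\mu_k$ and on which no $g_j$ vanishes. Near that set, $U-V_k$ is pluriharmonic. Hence (P3) gives $k^d\mu_k\le(k+n)^d\mu_D$. ∎

### 3.2. Unbounded domains

If $Q$ is homogeneous of degree $\alpha$, then $V_k(z)=kV_1(k^{-1/\alpha}z)$. Thus $\mu_k$ is the dilate of $\mu_1$ by $k^{1/\alpha}$, which is the sampling measure prescribed in [19]. Theorem 3.1 needs no further enlargement of the sampling region.

## 4. Background: extremal ellipses

Call $Q$ *regular* if it is smooth on $\mathbb R^d$ and $\nabla^2Q\succeq\epsilon\mathbf I$ for some $\epsilon>0$. We assume this until Section 5.4. No constant will depend on $\epsilon$.

The extremal function and equilibrium density of a convex body can be described by inscribed ellipses [5, 6]. We need the analogous description for a convex field as a tool, and include a proof. The use of a holomorphic dual map goes back to Lempert [15].

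An *ellipse* is a map $\gamma(\theta)=a+u\cos\theta+y\sin\theta$ with $a,u,y\in\mathbb R^d$, extended to complex $\theta$. Write $\langle\cdot\rangle$ for the mean over real $\theta$. For $\tau=s+it$ with $t>0$, let
$$\mathcal P_\tau(\theta)=\frac{\sinh t}{\cosh t-\cos(\theta-s)}$$
be the Poisson kernel. If $U$ is psh and $U\le m\log^+|z|+O(1)$, then subharmonicity gives
$$U(\gamma(\tau))\le mt+\langle U(\gamma)\mathcal P_\tau\rangle. \tag{4.1}$$

We call $\gamma$ *balanced* if $\langle\nabla Q(\gamma)\rangle=0$. Its *energy* is then
$$E(\gamma)=\langle\nabla Q(\gamma)\cdot(\gamma-a)\rangle\ge\tfrac\epsilon2(|u|^2+|y|^2).$$
Each pair $(u,y)$ has exactly one balanced center $a$, namely the minimizer of $\langle Q(\gamma)\rangle$. This center depends smoothly on $(u,y)$. Define
$$W_t(z)=\min\{\langle Q(\gamma)\mathcal P_{it}\rangle:\ \gamma(it)=z\}.$$

**Lemma 4.1.** *The minimizer is the unique balanced ellipse $\gamma$ with $\gamma(it)=z$, and it depends smoothly on $(z,t)$. The function $W_t(z)$ is psh in $z$ and convex in $t$, and*
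$$\partial_tW_t(z)=-E(\gamma),\qquad V_m=\inf_{t>0}(mt+W_t).$$

*Proof.* The admissible variations are $u(\cos\theta-\cosh t)$, so the first-order condition says that $\gamma$ is balanced. Strong convexity gives uniqueness and smoothness.

For balanced $\gamma$, let $h$ and $g$ be the bounded periodic holomorphic functions on the upper half-plane with boundary real parts $Q(\gamma)$ and $\nabla Q(\gamma)$, normalized by $g(i\infty)=0$. For any ellipse $\tilde\gamma$, the function $g\cdot\tilde\gamma$ is bounded. The Poisson formula and the convexity of $Q$ therefore give
$$W_{\operatorname{Im}\tau}(z)\ge\operatorname{Re}\big[h(\tau)+g(\tau)\cdot(z-\gamma(\tau))\big], \tag{4.2}$$
with equality at $z=\gamma(\tau)$. Thus $W$ is a smooth supremum of pluriharmonic functions of $(z,\tau)$. It is therefore psh, and so convex in $t$.

The function $h'-g\cdot\gamma'$ is bounded and has zero real part on the boundary, so it is constant. Evaluating at $i\infty$ gives
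$$h'-g\cdot\gamma'=iE(\gamma). \tag{4.3}$$
Tangency in (4.2) now yields $\partial_tW=-E(\gamma)$.

By (P4), $\inf_t(mt+W_t)$ is psh. Constant ellipses show that it is at most $Q$ on $\mathbb R^d$. The choice $a=0$, $t=1+\log^+|z|$ gives the required growth. It is thus a competitor, and by (4.1) it dominates all the others. ∎

Now write $\gamma=x-u(1-\cos\theta)+y\sin\theta$, and define
$$L(x,y)=\min_u\Big\langle\frac{Q(\gamma(\theta))+Q(\gamma(-\theta))-2Q(x)}{2(1-\cos\theta)}\Big\rangle,\qquad H(x,\xi)=\max_y\,(\xi\cdot y-L(x,y)). \tag{4.4}$$
The function $L(x,\cdot)$ is even and convex. We put $T(x)=H(x,0)=-L(x,0)$.

**Lemma 4.2.** *The measure $\mu_m$ has density*
$$v_m(x)=\frac{d!}{(2\pi m)^d}\operatorname{vol}\{\xi:H(x,\xi)\le m\}.$$

*Proof.* The mean in (4.4) is smooth and strongly convex in $(u,y)$, and its minimizer in $u$ is balanced. Hence $x$ and $\xi=\nabla_yL$ are global coordinates on the set of balanced ellipses. The formula for the conjugate function gives $\operatorname{Im}g(0)=-\xi$ and $\operatorname{Im}h'(0)=-L$. By (4.3), $E=H(x,\xi)$.

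The psh functions $V^\delta=\inf_{t\ge\delta}(mt+W_t)$ decrease to $V_m$ as $\delta\downarrow0$. Identify $\mathbb C^d$ with the set of balanced ellipses through $z=\gamma(i\delta)$. There are three regions.

- On $\{E>m\}$ we have $V^\delta=V_m$, and $V_m<Q$ at real points. By (P1), $(dd^cV^\delta)^d$ vanishes there.
- On the null set $\{E=m\}$ it vanishes by (P3), applied to $V^\delta\le m\delta+W_\delta$.
- On the relatively compact set $\{E<m\}$ it equals $(dd^cW_\delta)^d$.

By (4.2), $d^cW_\delta=\operatorname{Im}(g(i\delta)\cdot d\gamma(i\delta))$. As $\delta\to0$, this form converges to $-\xi\cdot dx$ in $C^1_{\rm loc}$. So $(dd^cW_\delta)^d\to d!\,dx\,d\xi$, while $\gamma(i\delta)\to x$. The lemma follows from (P2). ∎

## 5. Stability of the Christoffel Least Squares algorithm

Fix $k\ge1$. Put $A_m=Q-V_m\ge0$ on $\mathbb R^d$, and $A=A_k$.

### 5.1. Chords and the local scale

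For real $x$, an ellipse with $\gamma(it)=x$ is a chord. Let $e=\gamma(\pi)$ be its far end, and write $x_\sigma=x+\sigma(e-x)$. Then $\gamma(\theta)=x_\sigma$, where
$$\sigma=b+(1-b)\sin^2(\theta/2),\qquad b=\tanh^2(t/2).$$
We write $t=t_b$ for the inverse relation. For uniform $\theta$, the variable $\sigma$ has the arcsine law $\alpha_b$ on $[b,1]$. Under $\mathcal P_{it}$ its law is
$$d\pi_b=\frac{\sqrt b}\sigma\,d\alpha_b=\frac{\sqrt b\,d\sigma}{\pi\sigma\sqrt{(\sigma-b)(1-\sigma)}}.$$
Equivalently, $1/\sigma=1+(1/b-1)\cos^2\phi$ with $\phi$ uniform on $(0,\pi/2)$. In this representation,
$$\frac\sigma b\le\frac1{\cos^2\phi},\qquad\frac{\sigma-b}b\ge(1-b)\sin^2\phi,\qquad1-\sigma\ge(1-b)\cos^2\phi. \tag{5.1}$$

Define
$$J_b(x,e)=\int\frac{Q(x_\sigma)-Q(x)}\sigma\,d\alpha_b,\qquad F_b(x,e)=kt_b+\int Q(x_\sigma)\,d\pi_b=Q(x)+kt_b+\sqrt b\,J_b(x,e).$$
The function $F_b$ is jointly convex, and $\min_eF_b=kt_b+W_{t_b}(x)\ge V_k(x)$. The function $J_b$ increases with $b$, and $\min_eJ_0=-2T(x)$. It follows that $W_t(x)\to Q(x)$ as $t\downarrow0$, with right derivative $-T(x)$. In particular, $A(x)=0$ if $T(x)\le k$.

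The *local scale* $t(x)$ is the largest $t$ with $kt+W_t(x)=V_k(x)+1$. By convexity, $kt+W_t(x)$ has slope at least $1/t(x)$ there, and
$$ks+W_s(x)\ge V_k(x)+s/t(x)\qquad(s\ge t(x)). \tag{5.2}$$
Let $b(x)=\tanh^2(t(x)/2)$, and let $e_x$ minimize $F_{b(x)}(x,\cdot)$. The nearly extremal chords have their far ends in the convex body
$$U_x=\{e:F_{b(x)}(x,e)\le V_k(x)+2\}.$$
Put $\Gamma_x=U_x-U_x$. Then $\operatorname{vol}\Gamma_x\le4^d\operatorname{vol}U_x$ by [20].

The first lemma combines chords that are efficient at different scales.

**Lemma 5.1.** *Let $0\le b'<b<1$ and $J_*=\min J_{b'}(x,\cdot)$. For all $e$ and $e'$, with $\bar e=(e+e')/2$,*
$$J_b(x,\bar e)-J_*\le\frac6{1-b}\big[(J_b(x,e)-J_*)+(J_{b'}(x,e')-J_*)\big].$$

*Proof.* Let $\sigma'\sim\alpha_{b'}$ and $\sigma=\sigma'+\beta(1-\sigma')$, where $\beta=(b-b')/(1-b')$. Then $\sigma\sim\alpha_b$. Let $\bar\sigma$ be the harmonic mean of $\sigma$ and $\sigma'$. Consider the nondecreasing function $\chi(s)=[Q(x+s(\bar e-x))-Q(x)]/s$.

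The map $(e,r)\mapsto r[Q(x+(e-x)/r)-Q(x)]$ is jointly convex. Therefore
$$\mathbb E\chi(\bar\sigma)\le\tfrac12\big(J_b(x,e)+J_{b'}(x,e')\big).$$
Also $\mathbb E\chi(\sigma')\ge J_*$ and $\mathbb E\chi(\sigma)=J_b(x,\bar e)$. It thus suffices to prove the following inequality and integrate it against $d\chi(s)$:
$$\Pr(\sigma'\le s<\sigma)\le\frac{12}{1-b}\Pr(\sigma'\le s<\bar\sigma)\qquad(b'<s<1).$$

The left event is $\sigma'\in(s-l,s]$, where $l=\min\{s-b',\,\beta(1-s)/(1-\beta)\}$. Put $\kappa=(1-b)/6$. If $\sigma'\in(s-\kappa l,s]$, then $\sigma'\ge l/2$ and $\sigma-\sigma'\ge(1-b)l$. Hence
$$\bar\sigma-\sigma'\ge\tfrac13\min\{\sigma',\sigma-\sigma'\}\ge\kappa l,$$
and the right event occurs. For the density $(\sigma'-b')^{-1/2}$, the interval $(s-\kappa l,s]$ has at least $\kappa/2$ of the mass of $(s-l,s]$. The increasing factor $(1-\sigma')^{-1/2}$ can only enlarge this fraction. ∎

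The second lemma follows a nearly extremal chord inward.

**Lemma 5.2.** *Let $e\in U_x$ and $b=b(x)$.*

*(i) We have $kb^{3/2}+(1-b)^{-1}\le C(1+A(x))$.*

*Now let $b<\sigma<1$, $x'=x_\sigma$ and $\Lambda\ge\max\{2+A(x),\,\sigma/b,\,(1-\sigma)^{-1}\}$.*

*(ii) If $0<b'\le\Lambda^2b$ and $1-b'\ge1/\Lambda$, then $|F_{b'}(x',e)-Q(x')|\le\Lambda^C$.*

*(iii) If $F_b(x',e')\le Q(x')+B$ with $B\ge0$, then $e'-e\in\Lambda^C(1+B)\Gamma_x$.*

*Proof.* Write $A=A(x)$ and $q(s)=Q(x_s)$. At fixed $\phi$ we have $\partial_b\sigma=\sigma(1-\sigma)/(b(1-b))$. This gives
$$F_\beta(x,e)=Q(x)+\int_0^\beta\frac{\vartheta(s)}{\sqrt s}\,ds,\qquad\vartheta(\beta)=\frac k{1-\beta}+\Big\langle q'\big(\beta+(1-\beta)\sin^2\tfrac\theta2\big)\cos^2\tfrac\theta2\Big\rangle .$$
Differentiating once more,
$$n(\beta):=(1-\beta)^2\vartheta'(\beta)=k+\frac1\pi\int_\beta^1q''(r)\frac{(1-r)^{3/2}}{\sqrt{r-\beta}}\,dr\ge k. \tag{5.3}$$

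For $r>\beta_0$, the integral $\int_{\beta_0}^{\min(\beta,r)}(r-s)^{-1/2}ds$ lies between one and two times $\min\{\beta-\beta_0,\,r-\beta_0\}/\sqrt{r-\beta_0}$. Consequently,
$$\int_{b/4}^\beta n\le\frac{8\beta}b\int_{b/4}^{b/2}n\qquad(b/2\le\beta<1).$$
Since $\vartheta$ increases, the inequalities $F_{b/4}\ge Q(x)-A$ and $F_b-F_{b/2}\le2$ imply
$$\sqrt b\,\vartheta(b/4)\ge-A,\qquad\sqrt b\,\vartheta(b/2)\le4.$$
So $kb/4\le\int_{b/4}^{b/2}n\le(4+A)/\sqrt b$, which bounds $kb^{3/2}$. We also obtain
$$\sqrt b\,|\vartheta(\beta)|\le\frac{C(1+A)\beta}{b(1-\beta)^2}\qquad(b/4\le\beta<1). \tag{5.4}$$

To finish (i), we may assume $1-b\le1/120$. Put $\beta_1=1-60(1-b)$. The function $\vartheta(s)-k/(1-s)$ is nondecreasing, so it is at least $-C(k+A)$ on $[\beta_1,b]$. Hence
$$2\ge F_b-F_{\beta_1}\ge4k-C(k+A)(1-b),$$
which bounds $(1-b)^{-1}$.

For the pair $(x',e)$, the function $\vartheta$ is replaced by $s\mapsto(1-\sigma)\vartheta(\sigma+(1-\sigma)s)$. Thus (5.4) gives (ii).

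For (iii), consider the convex function $\Phi(\rho)=F_b(x_\rho,e)$. Since $\pi_b\le b^{-1/2}\alpha_b$,
$$\Phi''(\rho)\le b^{-1/2}(1-b)^2\,\vartheta'\big(b+\rho(1-b)\big)\qquad(-b/2\le\rho<1).$$
By (5.4), $\Phi'(\sigma)-\Phi'(-b/2)\le\Lambda^C/b$. By (ii), $Q(x')\le\Phi(\sigma)+\Lambda^C$.

Let $0<\lambda\le1/(4\Lambda)$ and $\rho=-\lambda\sigma/(1-\lambda)\in[-b/2,0]$, so that $x=(1-\lambda)x_\rho+\lambda x'$. Joint convexity gives
$$\begin{aligned}F_b(x,e+\lambda(e'-e))&\le(1-\lambda)\Phi(\rho)+\lambda\Phi(\sigma)+\lambda(\Lambda^C+B)\\&\le\Phi(0)+\lambda\sigma\big(\Phi'(\sigma)-\Phi'(\rho)\big)+\lambda(\Lambda^C+B)\\&\le V_k(x)+2+\lambda(\Lambda^{C_1}+B),\end{aligned}$$
where we may take $C_1\ge3$. Choose $\lambda=(\Lambda^{C_1}+B)^{-1}$. Then the midpoint of $e_x$ and $e+\lambda(e'-e)$ lies in $U_x$. Hence $\lambda(e'-e)\in2\Gamma_x$. ∎

When $A(x)\le C$, part (i) gives, with $b=b(x)$,
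$$1-b\ge c,\qquad2\sqrt b\le t(x)\le C\sqrt b,\qquad0\le k(t_\beta-2\sqrt\beta)\le C(\beta/b)^{3/2}\quad(\beta\le b). \tag{5.5}$$

### 5.2. A pointwise bound for the kernel

**Proposition 5.3.** *If $T(x)<k$, then*
$$K_k(x)w(x)\le C\,\big[t(x)(k-T(x))\big]^{-d}\,Nv_k(x).$$

*Proof.* Write $b=b(x)$, $T=T(x)$ and $J_*=-2T$. Since $A(x)=0$, the bounds (5.5) apply, and
$$-2k<J_*\le J_0(x,e_x)\le J_b(x,e_x)\le-2k+b^{-1/2}. \tag{5.6}$$
In particular, $(k-T)\sqrt b\le1$.

Let $Y=\{y:L(x,y)\le L(x,0)+b^{-1/2}\}$. Choose $y_1,\dots,y_d\in Y$ maximizing $\mathcal D=|\det(y_1,\dots,y_d)|$. Then $Y\subset\sum_j[-1,1]y_j$.

*The equilibrium density.* Suppose $|\xi\cdot y_j|\le(k-T)/d$ for every $j$. Then $\xi\cdot y\le k-T$ on $Y$. Outside $Y$, convexity gives
$$\xi\cdot y\le(k-T)\sqrt b\,\big(L(x,y)-L(x,0)\big)\le L(x,y)-L(x,0).$$
Hence $H(x,\xi)\le k$. By Lemma 4.2,
$$Nv_k(x)\ge c\,(k-T)^d/\mathcal D. \tag{5.7}$$

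*A common chord.* Put $\Delta(z,h)=\frac12(Q(z+h)+Q(z-h))-Q(z)\ge0$. By (4.4), $2L(x,y)=\min_e\mathcal J(e,y)$, where
$$\mathcal J(e,y)=J_0(x,e)+\int\Delta\big(x_\sigma,2y\sqrt{\sigma(1-\sigma)}\big)\frac{d\alpha_0}\sigma$$
is jointly convex. Let $e_j$ be the minimizer for $y_j$, and set $e=\frac12e_x+\frac1{2d}\sum_je_j$.

Lemma 5.1 with $b'=0$, together with (5.6), gives $J_b(x,e)\le-2k+Cb^{-1/2}$. So by (5.5),
$$F_\beta(x,e)\le Q(x)+C\qquad(b/2\le\beta\le b).$$
Convexity also gives $\mathcal J(e,y_j/2d)\le J_*+2b^{-1/2}$, while $J_0(x,e)\ge J_*$. Therefore
$$\int\delta(\sigma)\frac{d\alpha_0}\sigma\le\frac2{\sqrt b},\qquad\text{where}\quad\delta(\sigma)=\frac1d\sum_j\Delta\Big(x_\sigma,\frac{y_j}d\sqrt{\sigma(1-\sigma)}\Big).$$
The average of $\pi_\beta$ over $\beta\in[b/2,b]$ is at most $C\sqrt b\,\sigma^{-1}\alpha_0$. We may thus fix $\beta$ in this range with $\int\delta\,d\pi_\beta\le C$.

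*The kernel.* Let $X=\frac{\sqrt b}{4d^2}\sum_j[-1,1]y_j$. For $z=h+ih'\in X+iX$, consider the ellipse
$$\zeta(\theta)=(1-\sigma)h+\frac{\sin\theta}{\sinh t_\beta}h',\qquad\sigma=\beta+(1-\beta)\sin^2(\theta/2).$$
It satisfies $\zeta(it_\beta)=z$. Both scalar coefficients have modulus at most $\sqrt{\sigma(1-\sigma)/\beta}$. Hence $\Delta(x_\sigma,\zeta)\le\delta(\sigma)$.

Let $p\in P_k$ and $\psi=p\exp(-Q)$. Apply (4.1) to $\log|p|$ on the two ellipses $x_\sigma\pm\zeta$ and add the results. By (5.1), $\int\log(1-\sigma)\,d\pi_\beta\ge-C$. Jensen's inequality then yields
$$|p(x+z)p(x-z)|\,w(x)\le C\big\langle(1-\sigma)^d|\psi(x_\sigma+\zeta)\psi(x_\sigma-\zeta)|\,\mathcal P_{it_\beta}\big\rangle .$$
By Cauchy–Schwarz, the integral of the right side over $h\in X$ is at most $C\|p\|_w^2$.

Now integrate over $h'\in X$. Apply the mean-value inequality to $p(x+z)p(x-z)$ on the polydisc inscribed in $X+iX$. This gives $p(x)^2w(x)\le C\|p\|_w^2/\operatorname{vol}X$, that is,
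$$K_k(x)w(x)\le Cb^{-d/2}/\mathcal D.$$
Combine this with (5.7) and (5.5). ∎

### 5.3. A restricted-range inequality

**Proposition 5.4.** *There is $c_0>0$, depending only on $d$, such that the set*
$$\mathcal G=\{x:t(x)(k-T(x))\ge c_0\}$$
*satisfies $\int_{\mathcal G}p^2w\ge c\|p\|_w^2$ for every $p\in P_k$.*

We use a random step $x\to x'$. Choose $e$ uniformly in $U_x$, choose $\sigma\sim\pi_{b(x)}$ independently, and let $x'=x_\sigma$. Write $t=t(x)$ and $b=b(x)$. With $\psi=p\exp(-Q)$, inequality (4.1) gives
$$\log|\psi(x)|\le2-A(x)+\mathbb E_x\log|\psi(x')|. \tag{5.8}$$
We will show that this step does not concentrate Lebesgue measure, and that it often lands in $\mathcal G$.

Let $m=-\partial_tW_t(x)$, so that $m\le k-1/t$. We disregard the single point $x$ minimizing $Q$, and then $m>0$. Since $V_m(x)=mt+W_t(x)$, applying (4.1) to $V_m$ gives, for each $e\in U_x$,
$$\int A_m(x_\sigma)\,d\pi_b\le F_b(x,e)-F_b(x,e_x)\le1. \tag{5.9}$$
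Note that $A\le A_m$. The local scale changes in a controlled way:
$$\frac{t(x')}t\le1+A_m(x'),\qquad\frac t{t(x')}\le1+A(x')+|F_b(x',e)-Q(x')|. \tag{5.10}$$
The first bound follows from $V_m(x')\le V_k(x')+1-(k-m)t(x')$. The second follows from (5.2) at $x'$.

Define
$$\Lambda=\max\Big\{2+A(x),\ \frac\sigma b,\ \frac1{1-\sigma},\ \frac b{\sigma-b},\ \frac{b(x')}b,\ \frac b{b(x')}\Big\}.$$
The ratio of two values of $\sqrt b$ lies between $1$ and the ratio of the corresponding values of $t$. Thus (5.1), (5.9), (5.10) and Lemma 5.2(i),(ii) imply
$$\mathbb E_x\log\Lambda\le C\log(2+A(x)). \tag{5.11}$$

**Lemma 5.5.** *There are constants $\nu$ and $C_*$, depending only on $d$, such that for every measurable $g\ge0$,*
$$\int\mathbb E_x[g(x')\Lambda^{-\nu}]\,dx\le C_*\int g\,dx .$$

*Proof.* By dyadic summation, it suffices to prove that for $R\ge2$,
$$\int\mathbb E_x[g(x')1_{\Lambda\le R}]\,dx\le R^C\int g.$$
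At fixed $(e,\sigma)$, change variables from $x$ to $x'$. On $\{\Lambda\le R\}$ we have $dx\le R^ddx'$ and $\sigma\le R^2b(x')$, and the density of $\pi_b$ is at most $R^2/b(x')$.

For fixed $(x',\sigma)$, write $x(e)=(x'-\sigma e)/(1-\sigma)$. Let $\mathcal A$ be the set of $e$ for which $e\in U_{x(e)}$, $\sigma>b(x(e))$ and $\Lambda\le R$. It remains to show that
$$\int_{\mathcal A}\frac{de}{\operatorname{vol}U_{x(e)}}\le R^C. \tag{5.12}$$

Let $e_1,e_2\in\mathcal A$, and let $b_1,b_2$ be the scales of $x(e_1),x(e_2)$. Both are within a factor $R$ of $b(x')$, and $1-b_1\ge1/R$. Lemma 5.2(ii), applied to the second chord, gives $F_{b_1}(x',e_2)\le Q(x')+R^C$. Lemma 5.2(iii), applied to the first chord, then gives $e_2-e_1\in R^C\Gamma_{x(e_1)}$.

Hence $\operatorname{vol}\mathcal A\le R^C\operatorname{vol}U_{x(e_1)}$ for every $e_1\in\mathcal A$. This proves (5.12). ∎

**Lemma 5.6.** *For each $A_0$ there are $c_0,c_1>0$, depending only on $d$ and $A_0$, such that $\Pr_x(x'\in\mathcal G)\ge c_1$ whenever $A(x)\le A_0$.*

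*Proof.* Constants in this proof may depend on $A_0$, but not on the small number $\eta>0$ chosen at the end. We condition on the event
$$\mathcal E=\{e\in e_x+\eta(U_x-e_x),\ \pi/6\le\phi\le\pi/3\},$$
which has probability $\eta^d/3$. By (5.1) and (5.5), on $\mathcal E$ we have $b\le\sigma\le4b$ and $1-\sigma\ge c$. The conditional density of $\sigma$ is at most $C/b$. Lemma 5.2(ii) gives
$$|F_b(x',e)-Q(x')|\le C. \tag{5.13}$$

On $\mathcal E$, the middle term of (5.9) is at most $\eta$. So $A_m(x')\le6\eta$ with conditional probability at least $1/2$. For such outcomes, $t(x')\ge ct$ by (5.10).

Choose $m'\in[k-\frac1{2t},\,k-\frac1{3t}]$. If in addition $T(x')\le m'$, then $x'\in\mathcal G$ with $c_0=c/3$. Let $Z$ be the set of points $x'$ that can occur on $\mathcal E$ and satisfy $A_m(x')\le6\eta$ and $T(x')>m'$. We will prove that $\Pr(x'\in Z\mid\mathcal E)\le C\eta$.

*Step 1: points of $Z$ lie close to the end of a chord of energy $m'$.* Set
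$$v=e_x-x,\qquad\mathcal T=b\big([-1,1]v+\eta\Gamma_x\big).$$
Then $Z\subset x+4\mathcal T$. Fix $x'\in Z$. Since $T(x')>m'>0$, the function $m's+W_s(x')$ has a minimizer $s>0$. The corresponding balanced chord has energy $m'$. Let $e'$ be its far end and $b'=\tanh^2(s/2)$.

We have $V_m(x')\le V_{m'}(x')-(m'-m)s\le Q(x')-s/(2t)$. Thus $s\le12\eta t$, and so $b'\le C\eta^2b<b$ for small $\eta$.

Let $J_*=J_{b'}(x',e')=\min J_{b'}(x',\cdot)$. The inequality $F_{b'}(x',e')\ge Q(x')-6\eta$, together with (5.5) and (5.13), gives
$$-2k-\frac{C\eta}{\sqrt{b'}}\le J_*\le J_b(x',e)\le-2k+\frac C{\sqrt b}.$$
Lemma 5.1 now yields
$$F_b\Big(x',\frac{e+e'}2\Big)\le Q(x')+C\eta\sqrt{b/b'}.$$
By Lemma 5.2(iii), $e'-e\in C\eta\sqrt{b/b'}\,\Gamma_x$. Also $e-x'\in[0,1]v+\Gamma_x$. Since $b'\le C\eta^2b$, we conclude that
$$b'(e'-x')\in C\eta\,\mathcal T. \tag{5.14}$$
This vector joins $x'$ to the near end of the chord.

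*Step 2: $Z$ has small volume.* Write balanced chords as $a(u)+u\cos\theta$, and let $\Sigma$ be the set of $u$ of energy $m'$. Almost every $m'$ has the following two properties, and we choose it accordingly.

- $\Sigma$ is a smooth hypersurface, by Sard's theorem.
- For almost every $y\in\mathbb R^d$, the equation $-\partial_sW_s(y)=m'$ has at most one solution $s$. This follows from Fubini's theorem, since a monotone function repeats only countably many values.

By Lemma 4.1, almost every point then has at most one preimage under the map $(u,r)\mapsto a(u)+ru$ on $\Sigma\times(1,\infty)$. The Jacobian of this map is $|P_u(r)|$, where $P_u$ is a polynomial of degree less than $d$.

By (5.14), each point of $Z$ has the form $a(u)+ru$ with $u\in\Sigma$ and $(r-1)u\in C\eta\mathcal T$. The segment
$$\{a(u)+r'u:1\le r'\le1+(r-1)/\eta\}$$
therefore lies in $x+C_2\mathcal T$, for a fixed constant $C_2$. Let $[1,1+\rho(u)]$ be the maximal interval of this form that is mapped into $x+C_2\mathcal T$, with $\rho(u)=0$ if there is none. We use the area formula and the equivalence of norms on polynomials of degree less than $d$:
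$$\operatorname{vol}Z\le\int_\Sigma\int_1^{1+\eta\rho(u)}|P_u|\le C\eta\int_\Sigma\int_1^{1+\rho(u)}|P_u|\le C\eta\operatorname{vol}\mathcal T .$$

*Step 3: the conditional density of $x'$ is at most $C/\operatorname{vol}\mathcal T$.* Let $\ell$ be the norm of $v$ for the unit ball $\eta\Gamma_x$. Covering $\mathcal T$ by translates of $2b\eta\Gamma_x$ gives
$$\operatorname{vol}\mathcal T\le C(1+\ell)\operatorname{vol}(b\eta\Gamma_x).$$
Given $\sigma$, the point $x'$ is uniform on a subset of $x+\sigma v+4b\eta\Gamma_x$ whose volume is at least $c\operatorname{vol}(b\eta\Gamma_x)$. The values of $\sigma$ that can produce a given point lie in an interval of length at most $Cb/(1+\ell)$. The density of $\sigma$ is at most $C/b$, so the claim follows.

Steps 2 and 3 give $\Pr(x'\in Z\mid\mathcal E)\le C\eta$. Fix $\eta$ so that this is at most $1/4$, and take $c_1=\eta^d/12$. ∎

*Proof of Proposition 5.4.* Put $\Theta=\psi(x')^2\Lambda^{-\nu}$. By (5.8) and (5.11),
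$$\psi(x)^2\le C(2+A(x))^C\exp(-2A(x))\,\exp(\mathbb E_x\log\Theta).$$
Choose $A_0$, depending only on $d$, so that the factor in front of $\exp(\mathbb E_x\log\Theta)$ is at most $1/(2C_*)$ when $A(x)>A_0$. By Jensen's inequality and Lemma 5.5, such points contribute at most $\frac12\|p\|_w^2$ to $\int\psi^2$.

At the remaining points, Lemma 5.6 and Jensen's inequality give, for every $M\ge1$,
$$\exp(\mathbb E_x\log\Theta)\le M^{-c_1}\,\mathbb E_x\big[\Theta\,(1+M1_{\mathcal G}(x'))\big].$$
Integrating and using Lemma 5.5 again,
$$\tfrac12\|p\|_w^2\le CM^{-c_1}\Big(\|p\|_w^2+M\int_{\mathcal G}p^2w\Big).$$
Choose $M$ with $CM^{-c_1}\le1/4$. ∎

### 5.4. Proof of Theorem 3.1

For regular $Q$, Proposition 5.3 gives $Nv_k/K_k\ge cw$ on $\mathcal G$. Proposition 5.4 then proves (3.1).

We now remove the regularity assumption. Inequality (3.1) is equivalent to the statement that, for all continuous $\chi:\mathbb R^d\to[0,1]$,
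$$\int\chi\,p^2w\,dx+\int(1-\chi)\frac{Np^2}{K_k}\,d\mu_k\ge c_d\|p\|_w^2. \tag{5.15}$$
Suppose that $Q_j\to Q$ monotonically, with all fields as in Section 2. The moments of the weights converge, so the bounded functions $p^2/K_k^{(j)}$ converge uniformly. By (P2), inequality (5.15) passes to the limit provided $V_k^{(j)}\to V_k$ almost everywhere. This holds in two cases.

- *The $Q_j$ decrease.* The limit of $V_k^{(j)}$ is at least $V_k$, and it is at most $Q$ on $\mathbb R^d$ outside a pluripolar set. By (P1) it equals $V_k$.
- *The $Q_j$ are regular and increase.* Let $U$ be a competitor for $Q$, and let $\delta>0$. The compact sets $\{U\ge Q_j+\delta\}\subset\mathbb R^d$ decrease to the empty set. So $U\le V_k^{(j)}+\delta$ for large $j$, which gives the convergence.

Write a general $Q$ as the supremum of a sequence of affine functions. Mollify the maximum of the first $j$ of them, with error in $[0,2^{-j}]$, and subtract $2^{1-j}$. After adding $|x|^2/n$, we obtain regular fields that increase to $Q+|x|^2/n$. The second case proves (5.15) for that field. Finally, let $n\to\infty$ and use the first case. ∎

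**Remark.** For regular $Q$, the weights $\omega=c\,1_{\mathcal G}\,w/v_k$ also satisfy the hypotheses of Proposition 3.2, with $\lambda\ge c$ and $\omega\mu_k\le w\,dx$. With this choice, both the samples and the weights are determined by $Q$, without computing any orthogonal polynomials.

## 6. Examples

**Hermite weights.** For $w=\exp(-|x|^2)$, balanced ellipses are centered at the origin. Formula (4.4) gives $L=\frac12(|y|^2-|x|^2)$ and $H=\frac12(|\xi|^2+|x|^2)$. Hence
$$v_k(x)\propto(2k-|x|^2)_+^{d/2}.$$

**Laguerre weights.** Let $w=\exp(-\sum_j x_j)$ on $[0,\infty)^d$. The Hermite function $V_{2k}$ is invariant under changes of sign, so it is the pullback of the Laguerre function $V_k$ by $z\mapsto(z_1^2,\dots,z_d^2)$. The Laguerre measure $\mu_k$ is therefore the image of the Hermite measure $\mu_{2k}$, and
$$v_k(x)\propto\Big(4k-\sum_jx_j\Big)_+^{d/2}\prod_jx_j^{-1/2}.$$

These are the two densities conjectured and used in [19]. Theorem 3.1 thus applies to the unbounded-domain samplers tested there, for total-degree spaces.

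**Jacobi weights.** Corollary 3.3 covers the Jacobi weights with nonnegative exponents on the cube, the ball and the simplex. It also covers the uniform weight on any convex body, with a constant independent of the body.

## 7. Conclusion

For log-concave weights and total-degree spaces, the weighted equilibrium measure gives stable least squares from $C_dN\log N$ samples at every degree. Capping the weights bounds the error on the stability event by a multiple of the best approximation error.

We have not estimated how $c_d$ depends on $d$, and we have not treated other index sets. We also have not bounded $\lambda_{\max}(\mathbf R_k)$ for the uncapped weights, since the results above do not require it.
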